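\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{assu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\def\remark#1{\medskip\noindent{\bf Remark #1\ }}
\def\PP{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Kcv{\widehat{K}_{\rm CV}}
\def\Kmin{\widehat{K}_{\rm min}}
\def\Pcv{P_{\rm CV}}
\def\CV{{\rm CV}}
\def\Pb{\overline{\Phi}}
\def\ip#1#2{\langle #1,#2\rangle}

\title{Exact Overestimation Rates for Change-Point Learning\\ via Cross-Validation under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation can select the number of change-points consistently, yet it often reports too many. Chen, Jia, Wang and Zou gave a data-driven bound on the excess that fails with probability at most $\alpha+o(1)$. We determine how far such guarantees can be improved for least squares segmentation under Gaussian noise, with a fixed number of well-separated changes of fixed size that are aligned with the folds. With one odd--even split, the overestimation probability is asymptotic to an explicit multiple of $(\log n)^{-1/4}(\log\log n)^{-5/8}$. With a fixed number $V$ of folds it is $(\log n)^{-\kappa_V+o(1)}$ for an explicit rational $\kappa_V$; for example, $\kappa_2=1/2$, $\kappa_3=19/56$ and $\kappa_{10}=5/49$. Over all fixed designs that train on at least half of the data, the supremum of the exponent is $1$, and it is not attained. If the number of candidate models is $(\log n)^{o(1)}$, the failure probability of the data-driven bound has the same exponents for every fixed $\alpha<1/2$. We also compare these exponents with the best one available to any estimator of the same sensitivity.
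\end{abstract}

\section{Introduction}
Choosing the number of segments is a central step in change-point analysis. Suppose that the mean of $n$ independent observations is piecewise constant with $K$ changes. Penalized methods \citep{yao1988} and thresholding methods \citep{fryzlewicz2014,fang2020} estimate $K$ through a tuning constant, and that constant determines how often a false change is reported.

\citet{zou2020} replaced the tuning constant by order-preserved cross-validation (CV) and proved that the resulting estimate $\Kcv$ is consistent. In linear regression, CV with a fixed splitting ratio overfits with a probability that does not vanish \citep{shao1993,zhang1993}. The change-point problem is different because a false change is optimized over its location, so its prediction cost grows like $\log\log n$. \citet{pein2025} showed that large changes that are not aligned with the folds can break the criterion, and they proved consistency of a modified version. These consistency theorems give no rate.

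A related line of work attaches a confidence statement to $K$. Lower confidence bounds have been built from multiscale statistics \citep{frick2014} and from conformal $p$-values \citep{hore2026}. Closest to us, \citet{chen2024} adapted the tests of \citet{lei2020} to obtain a lower bound $\Kmin$ from the CV losses. With $U=\Kcv-\Kmin$, the two quantities of interest are
\[
\Pcv=\PP(\Kcv>K),\qquad P_+=\PP(\Kcv-K>U).
\]
For a single split they proved $P_+\le\alpha+o(1)$, under moment conditions and a condition on the segmentation algorithm. They also proposed a $V$-fold refinement, which their theory does not cover. In their Table 1, the mean of $\Kcv-K$ stays between $0.3$ and $0.8$ as $n$ grows from $300$ to $800$, while $P_+$ is at most $2\%$ at a nominal $10\%$.

This paper finds the true size of both probabilities. We work with Gaussian noise, least squares segmentation, and a fixed number of well-separated changes of fixed size aligned with the folds. Our lower bounds on $P_+$ also require the number of candidate models to be $(\log n)^{o(1)}$. Table~\ref{tab} gives some of the resulting exponents. To our knowledge, none of these rates was previously known.

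\begin{table}[t]
\centering
\begin{tabular}{lcccccc}
\toprule
& One split & 2-fold & 3-fold & 4-fold & 5-fold & 10-fold\\
\midrule
Exponent $\kappa$ & $1/4$ & $1/2$ & $19/56$ & $7/27$ & $61/304$ & $5/49$\\
Benchmark $(1-\rho)/\rho$ & $1$ & $1$ & $1/2$ & $1/3$ & $1/4$ & $1/9$\\
Minimizing $k$ in (\ref{kappa}) & -- & 1 & 2 & 2 & 3 & 6\\
\bottomrule
\end{tabular}
\caption{Under Assumption~\ref{assu} and (\ref{pn}), both $\Pcv$ and $P_+$ equal $(\log n)^{-\kappa+o(1)}$. Here $\rho$ is the training fraction, and the benchmark comes from Theorem~\ref{thm:bench}.}\label{tab}
\end{table}

In this setting, our contributions are the following.
\begin{itemize}
\item Sample-splitting: We find $\Pcv$ with its leading constant. When $K=0$, no other rule for choosing the locations does asymptotically better. The bound $\alpha+o(1)$ on $P_+$ improves to $(\log n)^{-1/4+o(1)}$, and no further.
\item Multiple folds: We find the exponent for every fixed $V$. The rate is governed by the event that several folds select the same false location. For large $n$, five or more folds overestimate more often than one odd--even split.
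\item Limits of improvement: Every fixed design with training fraction $\rho\ge1/2$ has exponent strictly below $(1-\rho)/\rho$. This value is the limit for all estimators with the same sensitivity to a single change. Balanced half-samples come arbitrarily close to it when $\rho=1/2$.
\end{itemize}

Notation. We write $\phi$ and $\Pb$ for the standard normal density and upper tail, and $z_\alpha=\Pb^{-1}(\alpha)$. Norms and inner products are Euclidean, ${\bf 1}_A$ is the indicator vector of a set $A$, and $e_A={\bf 1}_A/\sqrt{|A|}$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Methodology}
\subsection{The problem}
Fix $V\ge2$ and let $n=Vm$. The observations $\xi_1,\ldots,\xi_n$ form $m$ consecutive blocks of length $V$. Fold $v$ takes one observation from each block: $\xi^{(v)}=(\xi_{V(i-1)+v})_{i\le m}\in\R^m$.

A \emph{design} is a fixed collection of distinct sets $A_1,\ldots,A_J\subset\{1,\ldots,V\}$ of common size $\rho V$, where $1/2\le\rho<1$. Split $j$ trains on the folds in $A_j$ and validates on the others. The odd--even split has $V=2$, $J=1$ and $A_1=\{1\}$. In $V$-fold CV, the $A_j$ are the $V$ sets of size $V-1$.

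Let $f_{j,s}\in\R^m$ be the least squares fit with $s$ change-points to the average of the training folds of split $j$. Candidate change-points are thus block boundaries, and every fitted segment contains validation data. Put
\[
\CV(s)=\sum_{j=1}^J\sum_{v\notin A_j}\|\xi^{(v)}-f_{j,s}\|^2,
\]
and let $\Kcv$ be the smallest minimizer over $0\le s\le p_n$.

\subsection{Testing procedure}
We recall the procedure of \citet{chen2024} in a form that covers both of their versions. The difference $\CV(r)-\CV(s)$ is the sum of the terms
\[
\delta_{r,s}^{(j,v,i)}=\{\xi^{(v)}_i-f_{j,r}(i)\}^2-\{\xi^{(v)}_i-f_{j,s}(i)\}^2,\qquad v\notin A_j .
\]
Center these terms within each split, and let $S_{r,s}^2$ be the total sum of their squares. Define
\[
\mathcal D_{r,s}=\{\CV(r)-\CV(s)\}/S_{r,s}.
\]
The hypothesis $H_{0,r}$ that $K=r$ is rejected if $\max_{r<s\le p_n}\mathcal D_{r,s}>c_{r,\alpha}$. The critical value is the upper $\alpha$ quantile of the Gaussian multiplier bootstrap, which we take without Monte Carlo error. Given the data, the bootstrap statistic is a maximum of $p_n-r$ standard normal variables. Hence
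\begin{equation}\label{crit}
z_\alpha\le c_{r,\alpha}\le z_{\alpha/(p_n-r)},
\end{equation}
and this is the only property of $c_{r,\alpha}$ that we use.

The first accepted $r$ is $\Kmin$, with $H_{0,p_n}$ always accepted. Thus $P_+=\PP(\Kmin>K)$. Throughout, $\alpha\in(0,1/2)$ is fixed. Then $H_{0,\Kcv}$ is accepted, so $\Kmin\le\Kcv$, as \citet{chen2024} observed. In particular $P_+\le\Pcv$.

\section{Theoretical analysis}
\begin{assu}[Model]\label{assu}
(i) $\xi^{(v)}=\mu+\sigma\varepsilon_v$, where $\varepsilon_1,\ldots,\varepsilon_V$ are independent $N(0,I_m)$ vectors.

(ii) For $k=0,\ldots,K$, the mean $\mu$ equals $\beta_k$ on $(\tau_k,\tau_{k+1}]$, where $\tau_0=0$, $\tau_{K+1}=m$, $\tau_{k+1}-\tau_k\ge cm$, and consecutive $\beta_k$ differ. The quantities $K\ge0$, $\sigma>0$ and $\beta_k$ do not depend on $n$.

(iii) $K+1\le p_n\le m-1$.
\end{assu}
Part (i) gives all folds the same mean, which is what we mean by aligned changes. The proofs of \citet{zou2020} and \citet{chen2024} use the same alignment; see \citet{pein2025} for its role. For lower bounds on $P_+$ we also need
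\begin{equation}\label{pn}
\log p_n=o(\log\log n).
\end{equation}

\subsection{Sample-splitting}
For $z\ge0$, define
\[
\Pi_n(z)=\frac{\Gamma(5/4)\,\pi^{-3/8}}{\{2(K+1)\log n\}^{1/4}(\log\log n)^{5/8}}\,
\exp\Big(-z\sqrt{\tfrac12\log\log n}-\frac{z^2}2\Big).
\]
\begin{thm}\label{thm:split}
Suppose that Assumption~\ref{assu} holds and the odd--even split is used. Then $\Pcv\sim\Pi_n(0)$. Under (\ref{pn}), $P_+=(\log n)^{-1/4+o(1)}$. If $p_n=p$ is fixed, then
\begin{equation}\label{sandwich}
\{1+o(1)\}\,\Pi_n(z_{\alpha/(p-K)})\le P_+\le\{1+o(1)\}\,\Pi_n(z_\alpha).
\end{equation}
\end{thm}

\begin{pro}\label{pro}
Suppose that Assumption~\ref{assu} holds.

(i) For every design, $\PP(K\le\Kmin\le\Kcv\le K+1)\ge1-Cn^{-c}$.

(ii) Let $K=0$ and use the odd--even split. Replace least squares by any algorithm that chooses locations from the training data and fits segment means. Then $\Pcv\ge\{1+o(1)\}\Pi_n(0)$. If $p_n=p$ is fixed and the one-change estimate always lies at least $n^c$ from both ends, the lower bound in (\ref{sandwich}) holds too.
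\end{pro}

\remark 1
For fixed $p$, the tests multiply the overestimation probability by $\exp\{-\Theta(\sqrt{\log\log n})\}$. The level $\alpha$ affects this factor but not the power of $\log n$. By Proposition~\ref{pro}(i), the slow rate comes entirely from a single extra change-point. This gives a precise meaning to the slight overfitting reported by \citet{chen2024}.

\subsection{Multiple folds}
For $1\le k\le V$, put
\[
D_k=k(V-2)+1,\quad \chi_k=\frac{k-1}{D_k},\quad d_k=V-2(V-1)k\chi_k,\quad W_k=(V-k)\Big(1+\frac{k^2}{D_k}\Big),
\]
and define
\begin{equation}\label{kappa}
\kappa_V=\min_{1\le k\le V-1}\Big\{\chi_k+\frac{\max(d_k,0)^2}{4(V-1)W_k}\Big\}.
\end{equation}
\begin{thm}\label{thm:fold}
Suppose that Assumption~\ref{assu} holds and $V$-fold CV is used with $V\ge2$ fixed. Then $\Pcv=(\log n)^{-\kappa_V+o(1)}$. Under (\ref{pn}), also $P_+=(\log n)^{-\kappa_V+o(1)}$. Moreover, $\kappa_V<1/(V-1)$, and $V\kappa_V\to1$ as $V\to\infty$.
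\end{thm}

\remark 2
Formula (\ref{kappa}) can be read as follows. There are about $\log n$ nearly independent false locations, and each fold picks the one with the largest training CUSUM statistic. Usually the folds pick different locations, and validation rejects them all. With probability $(\log n)^{-\chi_k+o(1)}$, some $k$ folds pick the same one. For $k=2$ this is the classical exponent for the coincidence of two correlated Gaussian maxima \citep{ledford1998}. The validation data of each of these folds then helped to select the location in the others, and so tend to confirm it. The second term in (\ref{kappa}) is the cost of making up any remaining deficit $d_k$. With three folds, the cheapest way to overestimate is for two folds to agree, which gives $1/3+1/168=19/56$.

\subsection{Limits of improvement}
Let $V\ge4$ be a power of two. The \emph{balanced half-sample design} takes for $A_1,\ldots,A_{V-1}$ the positions of $+1$ in the nonconstant rows of Sylvester's Hadamard matrix. Such designs go back to \citet{mccarthy1969}, and \citet{shao1993} used balanced designs for CV.

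\begin{thm}\label{thm:design}
Suppose that Assumption~\ref{assu} holds.

(i) For every design there is $\kappa<(1-\rho)/\rho$ such that $\Pcv\ge(\log n)^{-\kappa}$ for all large $n$. Under (\ref{pn}), the same holds for $P_+$.

(ii) For the balanced half-sample design, $P_+\le\Pcv\le(\log n)^{-1+12/(V+1)+o(1)}$.
\end{thm}

A larger training fraction also makes CV more sensitive, so designs with different $\rho$ should be judged against different benchmarks. Let $\mathcal A_n(\gamma)$ be the set of means $\mu$ with one change, located in $[\sqrt m,m-\sqrt m]$, such that $V\sum_i(\mu_i-\bar\mu)^2=2\gamma\sigma^2\log\log n$.

\begin{thm}\label{thm:bench}
Suppose that Assumption~\ref{assu}(i) holds, and fix $\gamma>0$.

(i) Take any design and any $p_n\ge1$ satisfying (\ref{pn}). Uniformly over $\mathcal A_n(\gamma)$, we have $\PP(\Kmin=\Kcv=1)\to1$ if $\gamma>1/\rho$, and $\PP(\Kcv=0)\to1$ if $\gamma<1/\rho$.

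(ii) Let $\gamma>1$. Any estimator with $\PP(\widehat K\ge1)\ge1/2$ throughout $\mathcal A_n(\gamma)$ satisfies $\PP(\widehat K\ge1)\ge(\log n)^{1-\gamma-o(1)}$ when $\mu=0$. For known $\sigma$, thresholding the full-sample CUSUM statistic attains this rate.
\end{thm}

\remark 3
The detection boundary at $\gamma=1$ is known \citep{verzelen2023}, and part (ii) is a standard change of measure above it. Letting $\gamma\downarrow1/\rho$ gives the benchmark exponent $(1-\rho)/\rho$. One odd--even split achieves $1/4$ of the benchmark. Two folds achieve $1/2$ of it, three folds $19/28$, and ten folds $45/49$. No fixed design achieves all of it.

\section{Discussion}
In the Gaussian model studied here, the confidence statement of \citet{chen2024} is asymptotically conservative, and so is its $V$-fold refinement. Under (\ref{pn}), however, its failure probability decays only as a small power of $\log n$. The splitting design sets that power and the nominal level does not. Passing from one odd--even split to many balanced half-samples almost quadruples the exponent, while the sensitivity in Theorem~\ref{thm:bench} is unchanged.

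The results are asymptotic in $\log\log n$, and we make no claim about their numerical accuracy at moderate $n$. They do not cover growing $K$ or $V$, vanishing jumps, non-Gaussian noise, or training fractions below $1/2$. When (\ref{pn}) fails, we have only upper bounds on $P_+$. The leading constants for multiple folds also remain open.

\appendix
\section{General results}
The exponents in Theorems~\ref{thm:split}--\ref{thm:design} come from one variational bound for arbitrary designs. The procedure is scale invariant, so we take $\sigma=1$. Put
\[
N=\log m,\qquad \ell=\log N,\qquad M=\sqrt{2\ell},\qquad \theta=\sqrt{(1-\rho)/\rho}\le1 .
\]
For split $j$, let $a_j=e_{A_j}$ and $a_j'=e_{A_j^c}$. These are orthonormal vectors in $\R^V$ with nonnegative entries.

A \emph{configuration} is a partition of $\{1,\ldots,J\}$ into $q$ nonempty groups, together with vectors $x_1,\ldots,x_q\in\R^V$. Its \emph{cost} is $\sum_i(\|x_i\|^2-1)$. Let $i(j)$ be the group containing $j$. Given numbers $y_1,\ldots,y_J$, the \emph{gain} is
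\[
\sum_{j=1}^J\big\{2y_j\ip{a_j'}{x_{i(j)}}-\theta y_j^2\big\}.
\]
\begin{itemize}
\item The configuration is \emph{weakly feasible} if the gain is nonnegative for some $y_j$ with $1\le y_j\le\ip{a_j}{x_{i(j)}}$.
\item It is \emph{strictly feasible} if, with $y_j=\ip{a_j}{x_{i(j)}}$, the gain is positive, $y_j>1$, and $y_j>|\ip{a_j}{x_i}|$ for all $j$ and all $i\ne i(j)$.
\end{itemize}
Let $\kappa^-$ and $\kappa^+$ be the infima of the cost over these two classes, respectively.

\begin{thm}\label{thm:general}
For every design, $\kappa^-\le\kappa^+<\theta^2$. Under Assumption~\ref{assu},
\[
N^{-\kappa^+-o(1)}\le\Pcv\le N^{-\kappa^-+o(1)}.
\]
If (\ref{pn}) also holds, the same bounds hold for $P_+$.
\end{thm}

\section{Auxiliary lemmas}
A sequence is \emph{negligible} if it is $O(N^{-a})$ for every $a>0$, and an event is negligible if its probability is. We write $\epsilon_n$ for a deterministic negligible sequence that may change from line to line. Let $H=\lceil\exp(\ell^2)\rceil$, so that $1/H$ is negligible and $H=m^{o(1)}$. The \emph{far} locations are
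\[
\mathcal F=\{1\le t<m:\ |t-\tau_k|\ge H\text{ for }k=0,\ldots,K+1\}.
\]
For $\tau_k<t<\tau_{k+1}$, with $a=t-\tau_k$ and $b=\tau_{k+1}-t$, define the unit CUSUM vector and its position
\[
\psi_t=\sqrt{\frac{ab}{a+b}}\Big(\frac{{\bf 1}_{(\tau_k,t]}}a-\frac{{\bf 1}_{(t,\tau_{k+1}]}}b\Big),\qquad u_t=\log\frac ab .
\]
Put $\Delta(t,t')=|u_t-u_{t'}|$ within a true segment and $\Delta(t,t')=\infty$ across segments. Direct computation gives $\ip{\psi_t}{\psi_{t'}}=e^{-\Delta(t,t')/2}$. Nested intervals $I$ with a common endpoint give vectors $e_I$ with the same correlation structure, with position $u=\log|I|$.

In either family we form \emph{classes} by cutting the $u$-axis into intervals of length $\ell^{-2}$. The $\psi_t$ fall into $O(N\ell^2)$ classes. In the first segment, the positions of the far locations span a range of length $\{2-o(1)\}N$ with negligible gaps. So there is a set $\mathcal S\subset\mathcal F$ of at least $cN/\ell$ points at mutual $\Delta$-distance at least $\ell$.

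\begin{lemma}\label{lem:gauss}
Let $g\sim N(0,I_m)$, $M^*=\max_{t\in\mathcal F}|\ip{\psi_t}g|$ and $\Lambda(u)=2(K+1)NM\phi(u)$.

(i) Within one class, the inner products with $g$ differ by more than $x$ with probability at most $C\exp(-cx^2\ell^2)$.

(ii) $\Lambda(M^*)$ converges in law to a standard exponential variable, and $M^*-M\to0$ in probability. The same holds if the maximum is taken over all $\psi_t$.

(iii) For fixed $\eta\in(0,1)$, the event $\{M^*<(1-\eta)M\}$ is negligible.

(iv) For $M/2\le u\le2M$, we have $\PP(M^*\le u)\le C/\Lambda(u)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:gauss}.}
(i) The inner products are values of the stationary process $e^{-u/2}B(e^u)$, where $B$ is a Brownian motion. Apply the reflection principle on $0\le u\le\ell^{-2}$.

(ii) Let $T_L$ be the largest absolute standardized CUSUM statistic of $L$ independent $N(0,1)$ variables. \citet{yaodavis1986}, building on \citet{darling1956}, proved that
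\[
\PP\Big\{\sqrt{2\log\log L}\;T_L\le x+2\log\log L+\tfrac12\log\log\log L-\tfrac12\log\pi\Big\}\to\exp(-2e^{-x}).
\]
For $cm\le L\le m$, the corresponding threshold $u$ for $T_L$ satisfies $u-M\to0$ and $NM\phi(u)\to e^{-x}$. The $K+1$ segments are independent, which proves the claim for the maximum over all $\psi_t$. Locations outside $\mathcal F$ occupy $O(\ell^4)$ classes, so their maximum is $o_p(M)$ by (i).

(iii) Correlations within $\mathcal S$ are at most $e^{-\ell/2}$. By Slepian's comparison with an equicorrelated vector, the probability is at most $\Pb(e^{\ell/4})+[1-\Pb\{(1-\eta)M+2\}]^{|\mathcal S|}$, which is negligible.

(iv) Choose at least $cN\ell$ far locations in one segment with consecutive $\Delta$-distances in $[1/\ell,2/\ell]$. Let $Q$ count those with $\ip{\psi_t}g>u$. Then $\E Q\ge c\Lambda(u)$. Take a pair at distance $\Delta$, with correlation $r=e^{-\Delta/2}$. Since $\Pb(x)e^{x^2/2}$ is decreasing, both exceed $u$ with probability at most
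\[
\Pb\big(u\sqrt{2/(1+r)}\big)\le\Pb(u)\exp\{-c\ell\min(\Delta,1)\}.
\]
Use this bound when $\Delta\le\ell$. When $\Delta>\ell$, the covariance of the two indicators is at most $r\Pb(u)$, because the maximal correlation of a Gaussian pair is $r$. Summing gives ${\rm var}(Q)\le C\E Q$, and Chebyshev's inequality bounds $\PP(Q=0)$. \hfill$\square$

\medskip
The training and validation noises of split $j$ are $g_j=\sum_va_{j,v}\varepsilon_v$ and $g_j'=\sum_va'_{j,v}\varepsilon_v$. They are independent $N(0,I_m)$ vectors. Put $M_j=\max_{t\in\mathcal F}|\ip{\psi_t}{g_j}|$. The next lemma reduces the whole procedure to one location per split.

\begin{lemma}\label{lem:red}
Suppose that Assumption~\ref{assu} holds.

(i) With probability at least $1-Cn^{-c}$, we have $\CV(s)>\CV(K)$ for all $s\notin\{K,K+1\}$, and $H_{0,r}$ is rejected for all $r<K$.

(ii) There are locations $t_j\in\mathcal F$, with $t_j$ a function of $g_j$, such that $Y_j=\ip{\psi_{t_j}}{g_j}$ and $Z_j=\ip{\psi_{t_j}}{g_j'}$ satisfy the following. Always $|Y_j|\ge M_j-\epsilon_n$. On an event $\Omega$ with $\PP(\Omega^c)\le N^{-1+o(1)}$,
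\begin{equation}\label{red}
\CV(K)-\CV(K+1)=\theta\sum_j(2Y_jZ_j-\theta Y_j^2)+O(\epsilon_n),\qquad
S^2_{K,K+1}=4\theta^2\sum_jY_j^2+O(\epsilon_n).
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:red}.}
Fix $j$ and write $g,g'$ for $g_j,g_j'$. The rescaled training average is $y=\nu+g$, where $\nu=\sqrt{\rho V}\mu$. A set $T$ of change-points divides $(0,m]$ into cells. Let $P_T$ be the projection onto vectors that are constant on these cells. Put $b_T=\nu-P_T\nu$ and
\[
G(T)=\|g\|^2-\|y-P_Ty\|^2=\|P_Tg\|^2-\|b_T\|^2-2\ip{b_T}g .
\]
The least squares set $T_s$ maximizes $G$ over sets of size $s$. Put $F_s=P_{T_s}y$ and $R_s=\|F_s-\nu\|^2=\|P_{T_s}g\|^2+\|b_{T_s}\|^2$. The contribution of split $j$ to $\CV(K)-\CV(s)$ is
\begin{equation}\label{contrib}
\theta^2(R_K-R_s)+2\theta\ip{g'}{F_s-F_K}.
\end{equation}

\emph{Step 1: localization.} Let $\ell^2\le w\le N$; no constant below depends on $w$. Outside probability $C/m$, all intervals satisfy $\ip{e_I}g^2\le6N$. Then
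\begin{equation}\label{step}
|\ip fg|\le C\sqrt N\|f\|\quad\text{for every step vector $f$ with a bounded number of pieces.}
\end{equation}
If $K\ge1$, let $\omega$ be the smallest nonzero difference between two levels of $\nu$. By the exponential martingale inequality, outside probability $Ce^{-cw}$, every interval $I$ with an endpoint in $\{\tau_1,\ldots,\tau_K\}$ has $|\sum_{i\in I}g_i|\le w+\omega|I|/8$.

Suppose that true changes cut a cell $I$ of $T$ into at least two pieces, with lengths $n_p$, levels $\nu_p$ and noise averages $\bar g_p$. This cell contributes
\[
\sum_{p<p'}\frac{n_pn_{p'}}{|I|}(\nu_p-\nu_{p'})^2\quad\text{and}\quad
\sum_{p<p'}\frac{n_pn_{p'}}{|I|}(\nu_p-\nu_{p'})(\bar g_p-\bar g_{p'})
\]
to $\|b_T\|^2$ and $\ip{b_T}g$, respectively. Other cells contribute nothing. Here $|\bar g_p|\le w/n_p+\omega/8$, and the total number of pairs is bounded. Hence $|\ip{b_T}g|\le Cw+\|b_T\|^2/4$, and
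\begin{equation}\label{Gbound}
G(T)\le\|P_Tg\|^2-\|b_T\|^2/2+Cw\quad\text{for every }T.
\end{equation}
This is trivial when $K=0$.

If $T$ has no point within distance $a\le cm$ of some true change, then $\|b_T\|^2\ge ca$. In particular $R_s\ge cm$ for $s<K$. For $s\in\{K,K+1\}$ we have $G(T_s)\ge0$, so (\ref{Gbound}) gives
\begin{equation}\label{bias}
\|b_{T_s}\|^2\le2\|P_{T_s}g\|^2+Cw\le CN .
\end{equation}
Each true change therefore has a point of $T_s$ within $CN$. At most one point is left over, so every cell of $T_s$ has an endpoint within $CN$ of $\{\tau_0,\ldots,\tau_{K+1}\}$.

Such intervals form $O(N^2\ell^2)$ classes. By Lemma~\ref{lem:gauss}(i), they all satisfy $\ip{e_I}g^2\le w$ outside probability $CN^3e^{-cw}$. Insert this in (\ref{bias}). Outside probability $C/m+CN^3e^{-cw}$, for $s\in\{K,K+1\}$,
\begin{equation}\label{loc}
R_s\le Cw,\quad\text{and every true change has a point of $T_s$ within $Cw$.}
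\end{equation}

\emph{Step 2: part (i).} Take $w=\eta N$ for a small constant $\eta$. For each fixed $h\ge1$, outside probability $Cn^{-c}$, there are $h$ indices with $g_i^2\ge N$. Changing $\nu$ to agree with $y$ at these indices adds at most $2h$ change-points. So $G(T_s)\ge hN$ for all $s\ge K+2h$, and (\ref{Gbound}) gives $R_s\ge hN/2$. With (\ref{loc}), it follows that $R_s\ge2R_K$ for all $s\notin\{K,K+1\}$.

For these $s$ we have $\|F_s-F_K\|\le2\sqrt{R_s}$. Given $g$, the quantity (\ref{contrib}) thus exceeds $-\theta^2R_s/4$ with probability at most $e^{-cR_s}$. Choose $h$ so large that this is at most $m^{-2}$ for $s\ge K+2h$. The boundedly many other $s$ contribute $Cn^{-c}$. Summing over $s$ and $j$ proves the first assertion.

It also gives $\CV(r)-\CV(K)\ge cm$ for $r<K$. Outside probability $C/n$, all observations are $O(\sqrt N)$, so $S_{r,K}\le CN\sqrt m$. Then $\mathcal D_{r,K}\ge c\sqrt m/N$, which exceeds the critical value by (\ref{crit}).

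\emph{Step 3: adding a far point.} From now on take $w=\ell^2$, so the exceptional event of Step~1 is negligible. Call $T'=\{t_1',\ldots,t_K'\}$ \emph{close} if $|t_k'-\tau_k|\le C\ell^2$ for all $k$, with the constant from (\ref{loc}). Then $T_K$ is close, and $T_{K+1}$ consists of a close set and one extra point.

For any close $T'$ and any $t\in\mathcal F$, we have $P_{T'\cup\{t\}}=P_{T'}+\psi'\psi'^\top$, where $\psi'$ is the CUSUM vector at $t$ of the cell of $T'$ containing $t$. The endpoints of this cell differ from the true ones by $O(\ell^2)$. Hence
\[
\|\psi'\|_\infty\le C/\sqrt H,\qquad \|\psi'-\psi_t\|\le C\ell/\sqrt H,\qquad |\ip{\psi'}\nu|\le C\ell^2/\sqrt H .
\]
By (\ref{step}), $\ip{\psi'}y=\ip{\psi_t}g+O(\epsilon_n)$, and so
\begin{equation}\label{far}
G(T'\cup\{t\})=G(T')+\ip{\psi_t}g^2+O(\epsilon_n).
\end{equation}
In particular $G(T_{K+1})\ge G(T_K)+M_j^2-\epsilon_n$.

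\emph{Step 4: the extra point is far.} Write $T_{K+1}=T'\cup\{t\}$ with $T'$ close, and suppose that $|t-\tau_k|<H$. Let $T''$ be $T'$ with $t_k'$ replaced by $\tau_k$. If $k\in\{0,K+1\}$, take $t_k'=\tau_k$ and $T''=T'$. The points $\tau_k,t_k',t$ delimit at most two disjoint intervals $I_1,I_2$. Each has length at most $2H$ and an endpoint within $C\ell^2$ of $\tau_k$. Terms for a missing interval are omitted below.

The range of $P_{T''\cup T_{K+1}}$ is spanned by the range of $P_{T''}$ together with $e_{I_1}$ and $e_{I_2}$. The cells of $T''$ have length at least $cm$, so the vectors $e_{I_i}-P_{T''}e_{I_i}$ have Gram matrix within $O(H/m)$ of the identity. On $I_1\cup I_2$, the entries of $P_{T''}y-\nu$ are $O(\sqrt{N/m})$. Since $G(T'')\le G(T_K)$, we obtain
\begin{equation}\label{near}
M_j^2-\epsilon_n\le G(T''\cup T_{K+1})-G(T'')\le\ip{e_{I_1}}g^2+\ip{e_{I_2}}g^2+\epsilon_n .
\end{equation}
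The possible intervals form $O(\ell^6)$ classes. Replace each interval by the shortest member of its class. The two remain disjoint, and outside a negligible event each inner product moves by at most $1$. By Lemma~\ref{lem:gauss}(iii) and the $\chi_2^2$ tail, (\ref{near}) has probability at most
\[
C\ell^{12}\exp[-\{(1-\eta)M-2\}^2/2]+\epsilon_n
\]
for every fixed $\eta\in(0,1)$. So the extra point is far outside probability $N^{-1+o(1)}$.

\emph{Step 5: the other points do not move.} If $t\in\mathcal F$, then (\ref{far}) and optimality give $|\ip{\psi_t}g|\ge M_j-\epsilon_n$ and $0\le G(T_K)-G(T')\le\epsilon_n$. In this case, on the good event of Step~1, set $t_j=t$. Otherwise let $t_j$ attain $M_j$.

For a close set $T$, let $\nu_T$ be the step vector with the levels of $\nu$ and change-points $T$. By (\ref{step}), $\|P_T(y-\nu_T)\|^2$ is within $\epsilon_n$ of $\|P_{\{\tau_1,\ldots,\tau_K\}}g\|^2$. Therefore
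\[
G(T)=2\ip{\nu_T-\nu}g-\|\nu_T-\nu\|^2+\|P_{\{\tau_1,\ldots,\tau_K\}}g\|^2+O(\epsilon_n).
\]
For two distinct close sets, the difference of the values of $G$ is thus within $\epsilon_n$ of a normal variable with variance at least $c$. There are $O(\ell^{4K})$ pairs, so a tie to within $\epsilon_n$ is negligible. Outside this event $T'=T_K$.

\emph{Step 6: validation.} Now $f=F_{K+1}-F_K=\ip{\psi'}y\psi'$. Step~3 shows that $\|f-Y_j\psi_{t_j}\|$, $\|f\|_\infty$ and $|\ip f\nu|$ are negligible. Since $f\perp F_K$, we have $R_{K+1}-R_K=Y_j^2+O(\epsilon_n)$. By independence, $\ip{g'}f=Y_jZ_j+O(\epsilon_n)$ outside a negligible event. Then (\ref{contrib}) gives the first part of (\ref{red}).

For the second part, write
\[
\delta^{(j,v,i)}_{K,K+1}=\frac{2f_i\varepsilon_{v,i}}{\sqrt{\rho V}}+\frac{f_i\{2(\nu-F_K)_i-f_i\}}{\rho V}.
\]
The second terms have Euclidean norm at most $C\|f\|_\infty(\sqrt{R_K}+\|f\|)$, which is negligible. Given $g$, the sum of squares of the first terms has mean $4\theta^2\|f\|^2$ and variance at most $C\|f\|^2\|f\|_\infty^2$. By Chebyshev's inequality it equals $4\theta^2Y_j^2+O(\epsilon_n)$ outside a negligible event. Outside another negligible event, centering subtracts only $O(N^2/m)$. Summing over $j$ completes the proof. \hfill$\square$

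\section{Proof of Theorem~\ref{thm:general}}
\emph{The bound $\kappa^+<\theta^2$.} Strict feasibility implies weak feasibility, so $\kappa^-\le\kappa^+$. Let $x^\circ=(\rho V)^{-1/2}(1,\ldots,1)$. Then $\ip{a_j}{x^\circ}=1$, $\ip{a_j'}{x^\circ}=\theta$ and $\|x^\circ\|^2-1=\theta^2$. Choose $h\perp x^\circ$ with $|\ip{a_j}h|\ge2$ for all $j$. This is possible because no $a_j$ is parallel to $x^\circ$. Choose its sign so that $\mathcal G=\{j:\ip{a_j}h>0\}$ has at least $J/2$ elements.

For small $\eta>0$, give the group $\mathcal G$ the vector $(1-\eta)x^\circ+\eta h$. Make each $j\notin\mathcal G$ a singleton with vector $(1+\eta^2)a_j+C_0\eta a_j'$. The required inequalities for the $y_j$ hold, because $0\le\ip{a_j}{a_{j'}}<1$ for $j\ne j'$. The gain is at least
\[
\theta(2|\mathcal G|-J)-C\eta+2C_0\eta(J-|\mathcal G|)-O(\eta^2),
\]
where $C$ does not depend on $C_0$. This is positive if $C_0$ is large and $\eta$ is small. The cost is $\theta^2-2\eta/\rho+O(\eta^2)<\theta^2$.

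\emph{Upper bound.} Put $X_v(t)=\ip{\psi_t}{\varepsilon_v}$. Fix one representative of each class, and let $s_j$ represent the class of $t_j$. Join $j$ and $j'$ when $\Delta(s_j,s_{j'})\le\ell$, and take the connected components as groups. Define
\[
x_{i,v}=2+\max_{j:\,i(j)=i}|X_v(s_j)| .
\]
Fix $\eta\in(0,1)$. By Lemma~\ref{lem:gauss}(i) and (iii), outside a negligible event,
\[
(1-\eta)M\le|Y_j|\le\ip{a_j}{x_{i(j)}},\qquad |Z_j|+1\le\ip{a_j'}{x_{i(j)}} .
\]
On $\Omega\cap\{\Kcv=K+1\}$, (\ref{red}) then shows that the vectors $x_i/\{(1-\eta)M\}$ are weakly feasible, with $y_j=|Y_j|/\{(1-\eta)M\}$. Consequently
\begin{equation}\label{energy}
\sum_{i=1}^q\|x_i\|^2\ge(1-\eta)^2M^2(\kappa^-+q).
\end{equation}

Fix a tuple $(s_1,\ldots,s_J)$ with $q$ groups, and fix the indices attaining the maxima in $x_{i,v}$. The $qV$ normal variables involved have covariance within $O(e^{-\ell/2})$ of the identity. So (\ref{energy}) has probability at most $N^{-(1-\eta)^2(\kappa^-+q)+o(1)}$, uniformly over these choices. The number of choices is at most $C(N\ell^2)^q\ell^{3(J-q)}=N^{q+o(1)}$. Sum over them and let $\eta\downarrow0$. The exceptional events of Lemma~\ref{lem:red} do not affect the bound, since $\kappa^-<1$.

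\emph{Lower bound.} We use the following consequence of the Neyman--Pearson lemma. If $\mathbb Q$ is obtained from the standard Gaussian law $\PP$ by a mean shift of norm $b$, then
\begin{equation}\label{NP}
\mathbb Q(E)\ge1/3\quad\text{implies}\quad\PP(E)\ge\Pb(b+1).
\end{equation}
Take a strictly feasible configuration with cost $\kappa<1$. For a tuple ${\bf s}=(s_1,\ldots,s_q)$ of distinct points of $\mathcal S$, let $\mathbb Q_{\bf s}$ shift each $\varepsilon_v$ by $M\sum_ix_{i,v}\psi_{s_i}$. This shift has squared norm $M^2\{\kappa+q+o(1)\}$. Under $\mathbb Q_{\bf s}$, the vector $X(t)=(X_v(t))_{v\le V}$ is
\[
X(t)=X^0(t)+M\sum_ix_i\,e^{-\Delta(t,s_i)/2},
\]
where $X^0$ has the original law. The following two estimates hold uniformly in $\bf s$.
\begin{itemize}
\item The locations with $\Delta(t,s_i)\le\ell/2$ occupy $O(\ell^3)$ classes. By Lemma~\ref{lem:gauss}(i), $X(t)/M=x_ie^{-\Delta(t,s_i)/2}+o_p(1)$ uniformly over them.
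\item At all other locations the shift is $o(1)$. By Lemma~\ref{lem:gauss}(ii), $|\ip{a_j}{X(t)}|\le\{1+o_p(1)\}M$ uniformly over them.
\end{itemize}
Recall that $t_j$ maximizes $|\ip{a_j}{X(t)}|$ over $\mathcal F$ up to $\epsilon_n$. Strict feasibility therefore forces, in $\mathbb Q_{\bf s}$-probability,
\[
\Delta(t_j,s_{i(j)})\to0,\qquad (Y_j,Z_j)/M\to\big(\ip{a_j}{x_{i(j)}},\ip{a_j'}{x_{i(j)}}\big).
\]
For suitable $c$ and $C$, it follows that $\mathbb Q_{\bf s}(E_{\bf s})\to1$, where
\[
E_{\bf s}=\Big\{\max_j\Delta(t_j,s_{i(j)})\le1,\ \ \sum_j(2Y_jZ_j-\theta Y_j^2)\ge cM^2,\ \ \sum_jY_j^2\le CM^2\Big\}.
\]

By (\ref{NP}), $\PP(E_{\bf s})\ge N^{-\kappa-q-o(1)}$. These events are disjoint and there are $N^{q-o(1)}$ of them, so their union has probability at least $N^{-\kappa-o(1)}$. Since $\kappa<1$, this remains true after the exceptional events of Lemma~\ref{lem:red} are removed. On what remains, $\Kcv=K+1$ and $\mathcal D_{K,K+1}\ge cM$. Under (\ref{pn}), (\ref{crit}) gives $c_{K,\alpha}=o(M)$, so $\Kmin=K+1$ as well. Let $\kappa\downarrow\kappa^+$. \hfill$\square$

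\section{Proofs of Theorem~\ref{thm:split} and Proposition~\ref{pro}}
Here $J=1$ and $\theta=1$. The variable $Z={\rm sign}(Y_1)Z_1$ is standard normal and independent of $M_1$. Outside a negligible event, $M/2\le M_1\le N$ and $|Z|\le N$. On $\Omega$, (\ref{red}) then gives $\mathcal D_{K,K+1}=Z-M_1/2+O(\epsilon_n)$. For fixed $z\ge0$, the probability $\PP(\mathcal D_{K,K+1}>z)$ thus lies, up to an error $N^{-1+o(1)}$, between the expectations of
\[
Q_n^\pm=\Pb(M_1/2+z\pm\epsilon_n)\,{\bf 1}(M/2\le M_1\le N).
\]
Let $E_n=\Lambda(M_1)$. By the definition of $\Lambda$,
\[
\phi(M_1/2)=(2\pi)^{-3/8}\Big\{\frac{E_n}{2(K+1)NM}\Big\}^{1/4}.
\]
Mills' ratio and Lemma~\ref{lem:gauss}(ii) show that $Q_n^\pm/q_n$ converges in law to $E^{1/4}$, where $E$ is standard exponential and
\[
q_n=\frac2M(2\pi)^{-3/8}\{2(K+1)NM\}^{-1/4}e^{-zM/2-z^2/2}\sim\frac{\Pi_n(z)}{\Gamma(5/4)} .
\]

We next check uniform integrability. We have $Q_n^\pm/q_n\le CE_n^{1/4}e^{z(M-M_1)/2}$. If $M_1<M$ and $n$ is large, then $E_n\ge e^{M(M-M_1)/2}$. Hence
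\[
Q_n^\pm/q_n\le C(1+E_n^{1/2})\,{\bf 1}(M_1\ge M/2).
\]
Lemma~\ref{lem:gauss}(iv) gives $\PP(E_n\ge x,\,M_1\ge M/2)\le C/x$ for $x\ge1$, so the right side is uniformly integrable. Since $\E E^{1/4}=\Gamma(5/4)$, we conclude that
\[
\PP(\mathcal D_{K,K+1}>z)\sim\Pi_n(z).
\]
On the event of Lemma~\ref{lem:red}(i), $\Kcv>K$ exactly when $\mathcal D_{K,K+1}>0$, and $\Kmin>K$ exactly when $\mathcal D_{K,K+1}>c_{K,\alpha}$. With (\ref{crit}), this proves the formula for $\Pcv$ and (\ref{sandwich}).

The vector $(1+\eta)a_1+(1/2+\eta)a_1'$ is strictly feasible for every $\eta>0$, so $\kappa^+\le1/4$. Under (\ref{pn}), Theorem~\ref{thm:general} and $P_+\le\Pcv$ now give $P_+=N^{-1/4+o(1)}$.

Proposition~\ref{pro}(i) follows from Lemma~\ref{lem:red}(i). For part (ii), let $t$ be the location chosen by the algorithm for one change. Put $Y=\ip{\psi_t}{g_1}$, which is almost surely nonzero, and $Z={\rm sign}(Y)\ip{\psi_t}{g_1'}$. Then $\CV(0)-\CV(1)=2|Y|(Z-|Y|/2)$ exactly. So
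\[
\Pcv\ge\E\,\Pb\big(\max_{t'}|\ip{\psi_{t'}}{g_1}|/2\big).
\]
The convergence in law above also holds for this maximum, by Lemma~\ref{lem:gauss}(ii), and Fatou's lemma gives the claim. If $t$ is at least $n^c$ from both ends, then $\|\psi_t\|_\infty$ is negligible. The calculation in Step~6 of Lemma~\ref{lem:red}, after division by $|Y|$, gives $S_{0,1}=2|Y|\{1+O(\epsilon_n)\}$ outside a negligible event. The same use of Fatou's lemma, with $z=z_{\alpha/p}$, bounds $P_+$ from below. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fold}}
By Theorem~\ref{thm:general}, the rates follow once $\kappa^+\le\kappa_V\le\kappa^-$ is proved. Index the splits by their validation fold $v$. Then $\theta^2=1/(V-1)$, the vector $a_v'$ is the $v$-th coordinate vector, and $a_v$ equals $\theta$ in every coordinate except the $v$-th. Note that $D_k=(k-1)^2+k(V-k)$, and that $\chi_k$ increases from $\chi_1=0$ to $\chi_V=\theta^2$.

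\emph{One group.} Let $\mathcal G$ be a group of size $k$ with vector $x$, and let $1\le y_v\le\ip{a_v}x$ for $v\in\mathcal G$. Extend $y$ by zero outside $\mathcal G$. For $0\le\lambda\le\theta^2$, put $x'=x-\lambda y/\theta$ and $a_{\mathcal G}=\sum_{v\in\mathcal G}a_v$, so that $\|a_{\mathcal G}\|^2=\theta^2kD_k$. Summing the constraints gives
\[
\ip{a_{\mathcal G}}{x'}\ge\{1-(k-1)\lambda\}\sum_vy_v\ge k\{1-(k-1)\lambda\}\ge0 .
\]
By the Cauchy--Schwarz inequality,
\begin{align}
\|x\|^2-\frac\lambda\theta\sum_{v\in\mathcal G}(2y_vx_v-\theta y_v^2)
&=\|x'\|^2+\lambda\Big(1-\frac\lambda{\theta^2}\Big)\|y\|^2\nonumber\\
&\ge\frac{k\{1-(k-1)\lambda\}^2}{\theta^2D_k}+k\lambda\Big(1-\frac\lambda{\theta^2}\Big)\nonumber\\
&=1+\chi_k+\lambda k\{1-2(V-1)\chi_k\}-\lambda^2(V-1)\frac{k^2(V-k)}{D_k}.\label{dual}
\end{align}
Equality holds when $y_v=1$ on $\mathcal G$ and
\begin{equation}\label{primal}
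x=\frac\lambda\theta{\bf 1}_{\mathcal G}+\frac{1-(k-1)\lambda}{\theta^2D_k}\,a_{\mathcal G}.
\end{equation}
This vector has nonnegative entries. For $v\in\mathcal G$ it satisfies $\ip{a_v}x=1$ and $\theta x_v=\chi_k+\lambda k(V-k)/D_k$.

\emph{The bound $\kappa^-\ge\kappa_V$.} Since $\kappa^-<\theta^2$, it suffices to consider weakly feasible configurations with cost below $\theta^2$. By (\ref{dual}) with $\lambda=0$, a group of size $k$ costs at least $\chi_k$. We have $\chi_V=\theta^2$ and $2\chi_2=2/(2V-3)>\theta^2$. So the configuration consists of one group of some size $k\le V-1$ and $V-k$ further singletons.

Sum (\ref{dual}) over these groups. As the gain is nonnegative, the cost is at least
\begin{equation}\label{quad}
\chi_k+\lambda d_k-\lambda^2(V-1)W_k .
\end{equation}
Take $\lambda=\lambda_k=\max(d_k,0)/\{2(V-1)W_k\}$. We have $d_1=W_1=V$. For $k\ge2$ we have $2(V-1)\chi_k>1$, so $d_k<V-k\le W_k$. Thus $\lambda_k\le\theta^2/2$ is admissible, and (\ref{quad}) becomes the $k$-th term of (\ref{kappa}). Hence $\kappa_V\le\kappa^-<\theta^2$.

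\emph{The bound $\kappa^+\le\kappa_V$.} Let $k$ attain the minimum in (\ref{kappa}). Take one group of size $k$ and $V-k$ singletons. Give each the vector (\ref{primal}) for its own size, with $\lambda=\lambda_k$. The gain is $\theta\{2(V-1)W_k\lambda_k-d_k\}$. It is nonnegative, and it is zero when $\lambda_k>0$. Equality in (\ref{dual}) then shows that the cost is $\kappa_V$.

We must check that no fold prefers the vector $x$ of another group $\mathcal G$. By symmetry, $\ip{a_v}x$ has the same nonnegative value for all $v\notin\mathcal G$. If this value were at least $1$, then $\ip{a_v}x\ge1$ for all $v$. By (\ref{dual}) with group size $V$ and $\lambda=0$, the vector $x$ alone would cost at least $\theta^2>\kappa_V$. So the value is below $1$.

Now multiply all vectors by $1+\eta$, and add $\eta a_v'$ to the vector of one singleton $\{v\}$. For small $\eta>0$ the result is strictly feasible, and its cost tends to $\kappa_V$ as $\eta\downarrow0$.

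\emph{Large $V$.} We have $(V-1)\chi_k\le1$ and $W_k\le V$. If $k\le V/4$, then $d_k\ge V/2$, and the $k$-th term of (\ref{kappa}) exceeds $1/16$. If $k>V/4$, then $\chi_k\ge(1-4/V)/(V-1)$. Together with $\kappa_V<1/(V-1)$, this gives $V\kappa_V\to1$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:design}}
(i) Apply Theorem~\ref{thm:general} and take any $\kappa\in(\kappa^+,\theta^2)$.

(ii) We show that $\kappa^-\ge1-12/(V+1)$, which is trivial for $V<16$. Here $\theta=1$, $J=V-1$, and $\ip{a_j}{a_{j'}}=1/2$ for $j\ne j'$. Take a weakly feasible configuration with cost below $1$. For a group $\mathcal G$ of size $k$ we have $\|\sum_{j\in\mathcal G}a_j\|^2=k(k+1)/2$. By the Cauchy--Schwarz inequality, this group costs at least $(k-1)/(k+1)$. So at most two groups are not singletons. Let them contain $k'$ splits in total.

Put $\zeta_j=\ip{a_j'}{x_{i(j)}}$. Since $a_j\perp a_j'$, we have $\zeta_j^2\le\|x_{i(j)}\|^2-1$. Every split contributes $2y_j\zeta_j-y_j^2\le\zeta_j^2<1$ to the gain. A singleton contributes at most $2\zeta_j^2-1/2$, and the $\zeta_j^2$ of the singletons sum to less than $1$. Therefore $0\le k'+2-(J-k')/2$, so $k'\ge(J-4)/3$. Some group then has size $k\ge(J-4)/6$, and it costs at least $1-2/(k+1)\ge1-12/(V+1)$. \hfill$\square$

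\section{Proof of Theorem~\ref{thm:bench}}
Use the notation above with $K=0$, and let $\PP$ be the law when $\mu=0$. Up to an additive constant and a sign, a mean in $\mathcal A_n(\gamma)$ with change at $s$ gives the shifted law $\mathbb Q_s$ from the proof of Theorem~\ref{thm:general}. Here $q=1$ and $x_1=\{\sqrt{\gamma\rho}+o(1)\}x^\circ$.

(i) The procedure is invariant under the constant and the sign. The likelihood ratio $d\mathbb Q_s/d\PP$ has second moment $N^{O(1)}$. By the Cauchy--Schwarz inequality, negligible events remain negligible under $\mathbb Q_s$. In particular, $\Kcv\le1$ with probability tending to one.

The only other exceptional event in Lemma~\ref{lem:red} is (\ref{near}). For $K=0$ its intervals lie within $2H$ of an end, where the shift changes $\ip{e_I}{g_j}$ by $O(M\sqrt H\,m^{-1/4})=o(1)$. So $\mathbb Q_s(\Omega)\to1$ uniformly in $s$.

If $\gamma\rho>1$, the vector $\sqrt{\gamma\rho}\,x^\circ$ is strictly feasible, with gain $J\theta\gamma\rho$. Hence $\mathbb Q_s(E_s)\to1$ as before, and $\Kmin=\Kcv=1$ with probability tending to one.

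If $\gamma\rho<1$, the absolute training statistics within $\Delta$-distance $\ell/2$ of $s$ are at most $\{\sqrt{\gamma\rho}+o_p(1)\}M$. By Lemma~\ref{lem:gauss}(iii), $|Y_j|\ge\{1-o_p(1)\}M$, so every $t_j$ lies outside that neighborhood with probability tending to one. The shift is $o(1)$ there, and $t_j$ is independent of $g_j'$. Thus $Z_j=O_p(1)$, and (\ref{red}) gives $\CV(0)<\CV(1)$ with probability tending to one.

(ii) Choose at least $cN/\ell$ locations in $[\sqrt m,m-\sqrt m]$ at mutual $\Delta$-distance at least $\ell$. Let $B_s$ be the event that $\widehat K\ge1$ and that $s$ is the unique maximizer of the full-sample statistic $|V^{-1/2}\sum_vX_v(t)|$ over these locations. Since $\gamma>1$, we have $\mathbb Q_s(B_s)\ge1/2-o(1)$ uniformly in $s$. By (\ref{NP}), $\PP(B_s)\ge N^{-\gamma-o(1)}$. The events $B_s$ are disjoint, which gives the lower bound.

Finally, declare one change when the maximum of the full-sample statistic over all $t$ exceeds $\sqrt\gamma M-\sqrt M$. The power of this rule tends to one uniformly on $\mathcal A_n(\gamma)$. By Lemma~\ref{lem:gauss}(i) and a union bound over the $O(N\ell^2)$ classes, its false positive probability is at most $N^{1-\gamma+o(1)}$. \hfill$\square$

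\end{document}
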